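# Convergence of Surrogate Lagrangian Relaxation: A Counterexample, a Cutoff Condition, and Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** Surrogate Lagrangian relaxation updates multipliers with any relaxed solution that improves on the previous one. Bragin, Luh, Yan, Yu and Stern stated that the method converges to optimal multipliers for a class of stepsizes that does not involve the optimal dual value. A problem with six solutions shows that this statement is false. This paper proves a convergence theorem to replace it. At most iterations the relaxed solution need not improve at all. At occasional checkpoints it must fall below the recent surrogate dual values, if any solution does. For problems with finitely many relaxed solutions and a finite dual optimum, the multipliers then converge to a single optimal point, provided that the step lengths have infinite sum and their total between consecutive checkpoints tends to zero. For strictly decreasing, vanishing step lengths, both requirements are necessary. If every iteration is a checkpoint, the original stepsizes give an error of the order of the current step length. With infinitely many relaxed solutions a margin is needed, and its admissible exponents are determined exactly for polynomial schedules. Finally, for finite problems the original improvement test is shown to suffice almost surely, once the original stepsize formula is multiplied by independent uniform random numbers.

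**Keywords** Lagrangian relaxation · Surrogate subgradient method · Inexact oracles · Non-smooth optimization · Mixed-integer programming

**Mathematics Subject Classification** 90C25 · 90C11

## 1 Introduction

Lagrangian relaxation bounds a mixed-integer program by maximizing a concave, non-smooth dual function. Each evaluation of this function is itself an optimization problem, called the relaxed problem. It therefore matters how little work on the relaxed problem is enough to bring the multipliers to an optimum.

With exact evaluations, the subgradient method approaches a bounded optimal set under vanishing, non-summable steps [1, 2]. It converges linearly on sharp functions under suitable geometric steps [3], and level rules remove the need for the optimal value in Polyak's stepsize [4]. Approximate and delayed subgradients may be used when their errors are known to vanish [5, 6]. Another approach gives the oracle a target value and lets it stop early. This is done in bundle methods with partially inexact or on-demand oracles [7, 8] and in lazy conditional gradient methods [9].

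The surrogate subgradient method [10, 11], like the interleaved method [12], asks for much less. Its *surrogate optimality condition* only requires a solution that is better than the previous one at the current multipliers. The stepsizes of [10] involve the optimal dual value. Bragin, Luh, Yan, Yu and Stern [13, Theorem 2.1] stated that convergence persists for stepsizes that do not. Level-based stepsizes were later proposed in [14]. Liu, Bragin, Chen and Guan [15] observe that convergence was not established in [14]. For a refined rule, they prove convergence of the levels and of the best value found. Their Condition 3.1 requires every inexact value to clear the level by a fixed $\varepsilon>0$. The relaxed problem must therefore be solved exactly whenever the dual value is within $\varepsilon$ of the level.

This paper shows that Theorem 2.1 of [13] is false, so that some hypothesis has to change. Two repairs are given, and neither uses the optimal dual value.

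The first repair, in Sect. 2.2, adds a cutoff test at checkpoints and drops strict improvement everywhere else. The use of a target is borrowed from [4, 7–9]. The new point is that, for finite problems, the smallest recent surrogate value is already an adequate target. No margin, level estimate or cutting-plane model is needed, and the checkpoints may have density zero. The whole multiplier sequence converges, even if the dual optimum is not unique and the steps are not square-summable. General problems with a well-posed dual are covered by adding a margin. Rates for finite problems and for sharp dual functions are proved in Sect. 2.3. The second repair, in Sect. 2.4, keeps the surrogate optimality condition and randomizes the stepsizes. It applies to finite problems.

Section 3 contains the counterexample and three further examples, which show how far the hypotheses can be relaxed.

## 2 Convergence of the Method

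Section 2.1 fixes the setting and recalls the statement of [13]. The main theorem is proved in Sect. 2.2. Rates are derived in Sect. 2.3, and Sect. 2.4 treats randomized stepsizes and implementation.

### 2.1 Problem Formulation and Lagrangian Relaxation

Consider the problem

$$\min_{x\in X} f(x)\quad\text{subject to}\quad g_p(x)\le 0\ \ (p\in I),\qquad g_p(x)=0\ \ (p\notin I), \tag{1}$$

where $X\neq\emptyset$, $g:X\to\mathbb R^m$ and $I\subseteq\{1,\dots,m\}$. Multipliers belong to $\Lambda=\{\lambda\in\mathbb R^m:\lambda_p\ge0,\ p\in I\}$. Put

$$L(\lambda,x)=f(x)+\lambda^Tg(x),\qquad q(\lambda)=\inf_{x\in X}L(\lambda,x),\qquad q^*=\sup_{\lambda\in\Lambda}q(\lambda). \tag{2}$$

Let $\Lambda^*$ be the set of maximizers of $q$ on $\Lambda$, and let $d(\lambda)$ be the Euclidean distance from $\lambda$ to $\Lambda^*$. The following assumptions are in force throughout.

**Assumption 2.1** The function $f$ is bounded below on $X$, and $\|g(x)\|\le G$ on $X$ for some $G>0$.

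**Assumption 2.2** The set $\Lambda^*$ is nonempty. For every $r>0$ there is $\omega(r)>0$ such that $q^*-q(\lambda)\ge\omega(r)$ whenever $\lambda\in\Lambda$ and $d(\lambda)\ge r$.

By Assumption 2.1, $q$ is finite, concave and $G$-Lipschitz. Assumption 2.2 holds if $\Lambda^*$ is nonempty and bounded. It also holds if $q$ is polyhedral and $q^*<\infty$, as for feasible problems with finite $X$ and for feasible mixed-integer linear programs with bounded $X$. Indeed, the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities [16]. A polyhedral dual is therefore *sharp*: for some $\mu>0$,

$$q^*-q(\lambda)\ge\mu\,d(\lambda),\qquad\lambda\in\Lambda. \tag{3}$$

Starting from any $\lambda^0\in\Lambda$ and $x^0\in X$, the method uses step lengths $s_k>0$ and sets

$$\lambda^{k+1}=[\lambda^k+c^kg(x^k)]^+,\qquad c^k=s_k/\|g(x^k)\|. \tag{4}$$

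Here $[\cdot]^+$ is the projection onto $\Lambda$, and $c^k=0$ if $g(x^k)=0$. The *surrogate dual value* is $v_k=L(\lambda^k,x^k)\ge q(\lambda^k)$. The surrogate optimality condition reads

$$L(\lambda^k,x^k)<L(\lambda^k,x^{k-1}). \tag{5}$$

Theorem 2.1 of [13] asserts convergence to optimal multipliers under (5), $g(x^k)\ne0$, a regularity condition on the continuous variables, and

$$s_k=\alpha_ks_{k-1},\qquad 0<\alpha_k<1,\qquad \prod_{i=1}^k\alpha_i\to0,\qquad\frac{1-\alpha_k}{c^k}\to0. \tag{6}$$

For finite $X$, these conditions give $1/s_k-1/s_{k-1}=(1-\alpha_k)/s_k\to0$. Hence $s_k\downarrow0$, $\sum s_k=\infty$ and $s_{k+1}/s_k\to1$.

At fixed multipliers, repeated improvement over a finite set reaches a minimizer. The proof of Proposition 2.2 in [13] carries this fact over to slowly moving multipliers. However, arbitrarily small moves can reorder non-optimal solutions, which may then improve on one another forever. Example 3.1 shows that this does happen.

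### 2.2 The Cutoff Condition and the Main Theorem

At every iteration $k\ge1$, only the weak form of (5) is imposed:

$$L(\lambda^k,x^k)\le L(\lambda^k,x^{k-1}). \tag{7}$$

It permits $x^k=x^{k-1}$, and it implies $v_k\le v_{k-1}+Gs_{k-1}$.

Choose *checkpoints* $0=k_0<k_1<\cdots$ and *margins* $\delta_j\ge0$. *Round* $j$ consists of the iterations $k_j\le k<k_{j+1}$. Its length and its cutoff are

$$\ell_j=\sum_{k_j\le k<k_{j+1}}s_k,\qquad T_j=\min_{k_j\le k<k_{j+1}}v_k-\delta_j. \tag{8}$$

Write $z^j=\lambda^{k_j}$, $V_j=v_{k_j}$ and $d_j=d(z^j)$. The *cutoff condition* requires the solution at checkpoint $j+1$ to beat $T_j$ if any solution does. That is, for every $j\ge0$,

$$\text{either}\quad V_{j+1}<T_j\quad\text{or}\quad q(z^{j+1})\ge T_j. \tag{9}$$

Checkpoint $j+1$ is called *descending* in the first case and *certifying* in the second. An exact minimizer always satisfies (9). If $k_j=j$ and $\delta_j=0$, then (9) asks for $L(\lambda^k,x^k)<L(\lambda^{k-1},x^{k-1})$ whenever this is possible. This inequality differs from (5) in a single index.

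**Theorem 2.1** *Suppose that (4), (7) and (9) hold, that $\delta_j\to0$, and that*

$$\ell_j\to0,\qquad\sum_j\ell_j=\infty. \tag{10}$$

*Suppose also that one of the following holds:*

*(a) the sequence $x^k$ takes finitely many values (the margins may all be zero);*

*(b) the margins satisfy*

$$\sum_j\delta_j=\infty,\qquad \ell_j^2+|\ell_{j+1}-\ell_j|+|\delta_{j+1}-\delta_j|=o(\delta_j). \tag{11}$$

*Then $d(\lambda^k)\to0$ and $v_k\to q^*$. Infinitely many checkpoints are certifying, and their cutoffs are lower bounds on $q^*$ that converge to $q^*$. In case (a), the sequence $\lambda^k$ converges to a point of $\Lambda^*$.*

Case (a) covers finite $X$. It also covers bounded mixed-integer linear programs when the continuous part of each $x^k$ is a vertex of the polytope determined by its integer part. Checkpoints can be rare. For $s_k=1/(k+1)$ and $k_j=j-1+\lfloor e^{\sqrt j}\rfloor$, condition (10) holds with only $O(\log^2k)$ checkpoints among the first $k$ iterations.

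Two elementary estimates are used repeatedly. Put $\varepsilon_j=G\ell_j+\delta_j$. By (7), $V_{j+1}\le T_j+\varepsilon_j$. Hence

$$\begin{aligned}V_{j+1}&<V_j-\delta_j&&\text{if checkpoint $j+1$ is descending,}\\ V_{j+1}&\le q(z^{j+1})+\varepsilon_j&&\text{if it is certifying.}\end{aligned} \tag{12}$$

The second estimate is the classical subgradient inequality, summed over a round:

$$q^*-V_j\ge G\ell_j\quad\Longrightarrow\quad d_{j+1}^2\le d_j^2-\ell_j(q^*-V_j)/G. \tag{13}$$

To verify it, let $y\in\Lambda^*$ be nearest to $z^j$, and put $D=q^*-V_j$ and $\tau_k=\sum_{k_j\le t<k}s_t$. In round $j$,

$$g(x^k)^T(y-\lambda^k)=L(y,x^k)-v_k\ge D-G\tau_k>0.$$

Thus $c^k\ge s_k/G$, and non-expansiveness of the projection gives

$$\|\lambda^{k+1}-y\|^2\le\|\lambda^k-y\|^2-2s_kD/G+2s_k\tau_k+s_k^2.$$

The last two terms sum over the round to $\ell_j^2\le\ell_jD/G$, which proves (13).

The proof of Theorem 2.1 has three stages. The first shows that, with finitely many solutions, the multipliers cannot travel far unless the surrogate value rises. The second shows that certifying checkpoints keep occurring. The third deduces convergence. The first stage is in the spirit of the perceptron cycling theorem [17], and it needs neither (7) nor (9).

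**Proposition 2.2** *Suppose that all $x^k$ in (4) belong to a finite set $F$. There is a constant $C$, depending only on $F$ and the problem, such that for all $a<b$*

$$\|\lambda^b-\lambda^a\|\le CR,\qquad R:=\max\{s_k,\ v_{k'}-v_k:\ a\le k\le k'<b\}. \tag{14}$$

*Proof* Write $\lambda^{k+1}-\lambda^k=c^kg(x^k)+\pi^k$, where $\pi^k\ge0$ is the correction made by the projection. If $\pi^k_p>0$, then $\lambda_p^{k+1}=0$ and $0\le\lambda_p^k\le s_k$.

Say that step $k$ *uses* the label $x^k$, whose vector is $g(x^k)$. It also uses each label $p$ with $\pi_p^k>0$, whose vector is the $p$th unit vector. There are at most $|F|+m$ labels, and their vectors have norm at most $W=\max\{G,1\}$. If steps $k\le k'$ in $[a,b)$ use the same label, with vector $w$, then

$$w^T(\lambda^{k'}-\lambda^k)\le R.$$

Indeed, the left side equals $v_{k'}-v_k$ for a solution label, and it is at most $s_{k'}$ for a coordinate label.

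The displacement $E$ over any interval of steps is a nonnegative combination of the vectors used in that interval. By Carathéodory's theorem, a linearly independent subset of these vectors suffices. There are finitely many such subsets. Hence there is a constant $H$ for which

$$E=\sum_{w\text{ used}}\beta_ww,\qquad\beta_w\ge0,\qquad\sum_w\beta_w\le H\|E\|. \tag{15}$$

We show by induction on $r$ that $\|E\|\le C_rR$ for every subinterval $[a',b')$ of $[a,b)$ that uses at most $r$ labels. For $r=0$ the subinterval is empty, and $C_0=0$. Suppose that it uses $r+1$ labels. Fix one of them, with vector $w$, first used at step $k$ and last used at step $k'$. The intervals $[a',k)$ and $[k'+1,b')$ omit this label. Therefore

$$\|\lambda^k-\lambda^{a'}\|\le C_rR,\qquad\|\lambda^{b'}-\lambda^{k'}\|\le(C_r+1)R.$$

It follows that $w^TE\le(1+W(2C_r+1))R$ for every vector $w$ that is used. Multiplying (15) by $E^T$ gives $\|E\|\le H(1+W(2C_r+1))R$. This completes the induction, and $C=C_{|F|+m}$ satisfies (14). □

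Suppose now that (7) holds and that checkpoints $i+1,\dots,j$ are descending. Take $k_i\le k\le k'<k_{j+1}$, with $k'$ in round $t$. If $k$ is in the same round, then $v_{k'}-v_k\le G\ell_t$ by (7). If $k$ is in an earlier round, then $V_t<v_k$ by (8), and the same bound follows. In case (a), Proposition 2.2 therefore gives

$$\|\lambda^k-z^i\|\le C\max\{G,1\}\sup_{t\ge i}\ell_t,\qquad k_i\le k\le k_{j+1}. \tag{16}$$

**Proposition 2.3** *Under the hypotheses of Theorem 2.1, infinitely many checkpoints are certifying.*

*Proof* Suppose that all late checkpoints are descending. In case (b), $V_j\to-\infty$ by (12). Then (13) gives $d_{j+1}^2\le d_j^2-\ell_j$ for large $j$, which contradicts (10).

In case (a), inequality (16) shows that $\lambda^k$ is a Cauchy sequence. Let $\bar\lambda$ be its limit. The values $V_j\ge q(z^j)$ eventually decrease, so they have a finite limit $\bar v$. In a late round $j$ we have $V_{j+1}<v_k\le V_j+G\ell_j$. Hence $v_k\to\bar v$, and $v_k>\bar v$ for large $k$.

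Since $L(\bar\lambda,x^k)\to\bar v$ and $x^k$ takes finitely many values, $L(\bar\lambda,x^k)=\bar v$ for large $k$. Equivalently, $g(x^k)^T(\lambda^k-\bar\lambda)=v_k-\bar v$. For large $k$, moreover, $\pi^k_p>0$ implies $\bar\lambda_p=0$, so that $(\pi^k)^T(\lambda^k-\bar\lambda)\ge0$. Expanding the square gives

$$\|\lambda^{k+1}-\bar\lambda\|^2\ge\|\lambda^k-\bar\lambda\|^2+2c^k(v_k-\bar v)+\|\lambda^{k+1}-\lambda^k\|^2. \tag{17}$$

Thus $\|\lambda^k-\bar\lambda\|$ is eventually nondecreasing. It is also positive, because $v_k\ne\bar v$. This contradicts $\lambda^k\to\bar\lambda$. □

**Proof of Theorem 2.1** For large $j$, let $i=i(j)\le j$ be the last certifying checkpoint. By Proposition 2.3, $i(j)\to\infty$. By (12),

$$q^*-V_j\ge q^*-q(z^i)-\varepsilon_{i-1}+\Delta,\qquad\Delta:=\sum_{t=i}^{j-1}\delta_t. \tag{18}$$

Fix $r>0$ and put $\omega=\omega(r/2)$.

*Step 1: For all large $j$, $d_j\ge r$ implies $q^*-V_j\ge G\ell_j$.*

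If $d_i\ge r/2$, then (18) gives $q^*-V_j\ge\omega/2\ge G\ell_j$ for large $j$. If $d_i<r/2$, then $\|z^j-z^i\|>r/2$. In case (a), this is impossible for large $j$ by (16).

In case (b), it implies $\sum_{t=i}^{j-1}\ell_t>r/2$. Define $\theta$ by $\theta(1+2/r)=1/4$. By (10) and (11), for large $j$ and all $t\ge i-1$,

$$\varepsilon_t\ell_t\le\theta\delta_t,\qquad|\varepsilon_{t+1}-\varepsilon_t|\le\theta\delta_t.$$

Summing the first inequality gives $\min_{i\le t<j}\varepsilon_t\le2\theta\Delta/r$. The second then gives $\varepsilon_i,\varepsilon_j\le\Delta/4$. It also gives $\varepsilon_{i-1}\le2\varepsilon_i$, because $\delta_{i-1}\le\varepsilon_{i-1}$. Now (18) yields $q^*-V_j\ge\Delta/2\ge\varepsilon_j\ge G\ell_j$.

*Step 2: The distance to $\Lambda^*$ tends to zero.*

By Step 1 and (13), $d_{j+1}\le\max\{d_j,r+\ell_j\}$ for large $j$. Moreover, $d_j<r$ infinitely often. Otherwise $d_{i(j)}\ge r$, and hence $q^*-V_j\ge\omega/2$, for all large $j$. Then (13) would give $d_{j+1}^2\le d_j^2-\omega\ell_j/(2G)$, contradicting (10). It follows that $\limsup d_j\le r$. Since $r$ is arbitrary and $d(\lambda^k)\le d_j+\ell_j$ in round $j$, we obtain $d(\lambda^k)\to0$.

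*Step 3: The remaining assertions.*

In round $j$, inequalities (7) and (18) give

$$q^*-Gd(\lambda^k)\le v_k\le q^*+\varepsilon_{i(j)-1}+G\ell_j.$$

Thus $v_k\to q^*$. If checkpoint $j+1$ is certifying, then $V_{j+1}-\varepsilon_j\le T_j\le q^*$, so these cutoffs converge to $q^*$. In case (a), Proposition 2.2 now shows that $\lambda^k$ is a Cauchy sequence, because $v_k$ converges and $s_k\to0$. Its limit lies in the closed set $\Lambda^*$. □

The interleaved method needs no explicit cutoff test if no subproblem is neglected for too long. The proof uses the standard estimate for delayed subgradients, as in [6].

**Corollary 2.4** *Let $X$ be a product of finite sets $X_n$, with $f(x)=\sum_nf^{(n)}(x_n)$ and $g(x)=\sum_ng^{(n)}(x_n)$. Suppose that each iteration solves some subproblems exactly and keeps the other components. If every subproblem is solved at least once in every round and (10) holds, then $\lambda^k$ converges to a point of $\Lambda^*$.*

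*Proof* Condition (7) is clear. Put $G'=\sum_n\max_{X_n}\|g^{(n)}\|$. For $j\ge1$, each component of $x^{k_j}$ is optimal at multipliers within distance $\ell_{j-1}$ of $z^j$. Hence $V_j\le q(z^j)+2G'\ell_{j-1}$. With $\delta_j=2G'\ell_{j-1}+G\ell_j$, we get $T_j\le q(z^j)-G\ell_j\le q(z^{j+1})$. For sufficiently large $\delta_0$, the inequality $T_0\le q(z^1)$ holds as well. Theorem 2.1(a) applies. □

### 2.3 Rates of Convergence

The first result concerns zero margins. It includes all stepsizes that satisfy (6).

**Proposition 2.5** *Let $X$ be finite, and let (7) and (9) hold with $k_j=j$ and $\delta_j=0$. Suppose that $s_k$ is nonincreasing, $s_k\to0$, $\sum s_k=\infty$ and $s_{k+1}/s_k\to1$. Then the limit $\lambda^*\in\Lambda^*$ of the multipliers satisfies*

$$\|\lambda^k-\lambda^*\|=O(s_k),\qquad|v_k-q^*|=O(s_k).$$

*Proof* Put $D_k=q^*-v_k$. Consider a *run* between consecutive certifying iterations $i<i'$, with $i$ large. The constants in $O(\cdot)$ below depend only on the problem. The values $D_k$ strictly increase for $i\le k<i'$. By (3), (12) and (16),

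$$D_k\ge\mu d_i-2Gs_i\quad(i\le k<i'),\qquad\|\lambda^k-\lambda^i\|=O(s_i)\quad(i\le k\le i'). \tag{19}$$

*Step 1: There are $N$ and $\beta>0$ such that, for large $i$, $D_{i+N}\ge\beta s_i$ whenever $i+N<i'$.*

Let $\gamma>0$ be a lower bound on all nonzero ratios $|g_p(x)|/\|g(x)\|$. Call step $k$ *short* if $\|\lambda^{k+1}-\lambda^k\|<\gamma s_k$. A short step sets to zero every coordinate in the support of $g(x^k)$ and leaves the other coordinates unchanged. In a string of consecutive short steps, every use of a solution $x$ after its first therefore has surrogate value $f(x)$. Surrogate values strictly decrease within a run, so such a string has at most $2|X|$ steps.

Let $N$ be a multiple of $2|X|+1$, and let $i$ be so large that $s_{i+N}\ge s_i/2$. Then

$$S:=\sum_{k=i}^{i+N-1}\|\lambda^{k+1}-\lambda^k\|^2\ge\frac{\gamma^2Ns_i^2}{8|X|+4}.$$

The derivation of (17) used only finiteness and the convergence of $\lambda^k$ and $v_k$. Hence (17) holds with $\bar\lambda=\lambda^*$ and $\bar v=q^*$. Suppose that $D_{i+N}<\beta s_i$, and put $E=\lambda^{i+N}-\lambda^i$. Summing (17) and using $c^k=O(s_i)$ gives

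$$S\le\|E\|^2+2E^T(\lambda^i-\lambda^*)+O(\beta Ns_i^2).$$

Let $w$ be a label vector used at a step $k\in[i,i+N)$. Then $w^T(\lambda^k-\lambda^*)$ equals either $-D_k\le2Gs_i$ or some $\lambda_p^k\le s_i$. By (19), $w^T(\lambda^i-\lambda^*)\le O(s_i)$. By (15) and (19), $E^T(\lambda^i-\lambda^*)\le O(s_i^2)$. The two bounds on $S$ now give

$$\gamma^2N/(8|X|+4)\le O(1)+O(\beta N).$$

This is false if $\beta$ is fixed small enough and $N$ large enough.

*Step 2: If $d_i\le4Gs_i/\mu$, then $s_i=O(s_{i'})$.*

Let $\beta'=\min\{\beta/G,1/4\}$, and suppose that $s_{i'}<\beta's_i/2$. The indices $k$ with $\beta's_i/2\le s_k\le\beta's_i$ are consecutive and lie strictly between $i+N$ and $i'$. Their number tends to infinity with $i$, because $s_{k+1}/s_k\to1$. At each of them $D_k\ge\beta s_i\ge Gs_k$, so (13) reduces $d_k^2$ by at least $(\beta's_i/2)^2$. For large $i$ this contradicts the bound $d_k=O(s_i)$ from (19).

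Consequently there is a constant $A$ such that, in these runs, $d_k\le As_k$ for $i\le k\le i'$ and $D_k\ge-As_k$ for $i\le k<i'$.

*Step 3: Conclusion.*

If $d_i>4Gs_i/\mu$, then $D_k\ge\mu d_i/2\ge Gs_k$ for $i\le k<i'$. By (13), $d_k$ decreases along the run, and $d_{k+1}\le d_k-\nu s_k$ with $\nu=\mu/(4G)$. Combining the two kinds of runs gives, for all large $k$,

$$d_{k+1}\le\max\{d_k-\nu s_k,\ As_{k+1}\}.$$

Since $\sum s_k=\infty$, the inequality $d_k\le As_k$ holds infinitely often. It persists once $A(s_k-s_{k+1})\le\nu s_k$, which is true for all large $k$. Then $-As_k\le D_k\le Gd_k\le GAs_k$. Finally, apply (14) with $a=k$ and let $b\to\infty$. □

The order $s_k$ cannot be improved in general, because an unprojected nonzero step has length exactly $s_k$. The constant obtained may be very large. A margin proportional to the round length gives explicit constants and allows arbitrary $X$ and arbitrary checkpoints.

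**Proposition 2.6** *Suppose that (3), (7) and (9) hold, with $\delta_j=\eta\ell_j$ for some $\eta>0$. Put*

$$\sigma=\min\{\mu/2,\eta/3\},\qquad\kappa=(G+\eta)/\sigma,\qquad\Phi_j=\max\{d_j,\ 2d_j+(V_j-q^*)/\sigma\}.$$

*Then, for arbitrary positive step lengths,*

$$\Phi_{j+1}\le\max\{\Phi_j-\ell_j/(4\kappa),\ 3\kappa\ell_j\}. \tag{20}$$

*In particular, let $1-1/(24\kappa^2)\le\rho<1$.*

*(i) If $\sum\ell_j=\infty$ and $\ell_{j+1}\ge\rho\ell_j$ for large $j$, then $d_j\le6\kappa\ell_j$ for large $j$.*

*(ii) If $\ell_j=\ell_0\rho^j$ and $\ell_0\ge\Phi_0/(6\kappa)$, then $d_j\le6\kappa\ell_0\rho^j$ for all $j$.*

*Proof* Note that $\kappa\ge3$ and $d_{j+1}\le d_j+\ell_j$. Put $\Psi_j=2d_j+(V_j-q^*)/\sigma$. By (12) and (3), $\Psi_{j+1}\le\Psi_j-\ell_j$ at a descending checkpoint, and $\Psi_{j+1}\le\kappa\ell_j$ at a certifying one. It remains to bound $d_{j+1}$.

If $d_j<2\kappa\ell_j$, then $d_{j+1}\le3\kappa\ell_j$. Suppose that $d_j\ge2\kappa\ell_j$. If $q^*-V_j<\sigma d_j/2$, then $\Psi_j>3d_j/2$, so $d_{j+1}\le\Psi_j-\ell_j$. Otherwise $q^*-V_j\ge\sigma d_j/2\ge G\ell_j$. Then (13) gives $d_{j+1}^2\le d_j^2-d_j\ell_j/(2\kappa)$, and hence $d_{j+1}\le d_j-\ell_j/(4\kappa)$. This proves (20).

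If $\ell_{j+1}\ge\rho\ell_j$, then (20) shows that $\Phi_j\le6\kappa\ell_j$ implies $\Phi_{j+1}\le6\kappa\ell_{j+1}$. This proves (ii). In (i), $\Phi_j\ge0$ and $\sum\ell_j=\infty$ force $\Phi_{j+1}\le3\kappa\ell_j\le6\kappa\ell_{j+1}$ for infinitely many $j$, which starts the same induction. □

Part (ii) extends the geometric steps of [3] to the cutoff condition. It requires upper bounds on $\kappa$ and $\Phi_0$, but not the value $q^*$. If $x^0$ is an exact minimizer, then $\Phi_0=d_0$.

### 2.4 Randomized Stepsizes and Implementation

For finite problems, the cutoff test can be dispensed with if the step lengths are randomized:

$$s_k=\xi_k\bar s_k. \tag{21}$$

Here $\bar s_k>0$ is deterministic, and $\xi_k$ is uniform on $(0,1)$ and independent of the history up to and including the choice of $x^k$.

**Theorem 2.7** *Let $X$ be finite. Suppose that (7) always holds, and that (5) holds whenever $x^{k-1}$ does not minimize $L(\lambda^k,\cdot)$. Use (21), where*

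$$\sum_k\bar s_k=\infty,\qquad\bar s_k\log k\to0,\qquad\bar s_k/2\le\bar s_{k+1}\le\bar s_k\ \text{ for large }k.$$

*Then, almost surely, $\lambda^k$ converges to a point of $\Lambda^*$ and $v_k\to q^*$.*

The explicit formula of [13, Proposition 2.7] is $\alpha_k=1-1/(Mk^{1-k^{-r}})$ for $k\ge2$, with $M\ge1$ and $0<r<1$. It produces lengths $\bar s_k=\alpha_k\bar s_{k-1}$ of exact order $k^{-1/M}$, which satisfy these hypotheses.

*Proof* Call iteration $k$ *exact* if $x^k$ minimizes $L(\lambda^k,\cdot)$. We show that exact iterations are frequent enough to serve as checkpoints.

*Step 1: An event of uniformly positive probability.*

Let $\mathcal H$ consist of the $m$ coordinate functions and all nonconstant differences $L(\cdot,x)-L(\cdot,x')$, each scaled to have a unit gradient. Obtain $u_k$ from $g(x^k)/\|g(x^k)\|$ by setting to zero the entries $p\in I$ with $\lambda_p^k=0$ and $g_p(x^k)<0$. Put $u_k=0$ if $g(x^k)=0$.

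Say that step $k$ *moves* $h\in\mathcal H$ if $\nabla h^Tu_k\ne0$. The possible vectors $u_k$ form a finite set. Hence there is $\beta\in(0,1]$ such that $|\nabla h^Tu_k|\ge\beta$ whenever $h$ is moved. Put

$$\rho=\beta/(16|\mathcal H|),\qquad n=(m+|\mathcal H|+1)|X|.$$

Fix a large $a$ and consider the window of steps $a\le k<a+n$. Let $r_k=\rho^{k-a}\bar s_a$, so that $r_k\le\bar s_k\le\bar s_a$. Call step $k$ *good* if

$$s_k\le r_k\quad\text{and}\quad|h(\lambda^k+s_ku_k)|>2r_{k+1}\ \text{ for every $h$ that it moves.}$$

The second requirement excludes a set of values of $s_k$ of measure at most $4|\mathcal H|r_{k+1}/\beta=r_k/4$. Each step is therefore good with conditional probability at least $\rho^n/2$. Given the history up to the choice of $x^a$, all $n$ steps are good with probability at least $P_0=(\rho^n/2)^n$.

*Step 2: If all steps are good, the window contains an exact iteration.*

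The steps of the window after step $k$ have total length at most $2r_{k+1}$. Call step $k$ *bent* if $\lambda^{k+1}\ne\lambda^k+s_ku_k$. In a bent step, some positive coordinate is projected to zero. Afterwards this coordinate either stays at zero, or some step $t$ raises it above $2r_{t+1}$ and it stays positive for the rest of the window. Hence at most $m$ steps are bent.

Suppose that an unbent step $k$ changes the sign of some $h\in\mathcal H$, where zero counts as a sign. Then it moves $h$, so $|h(\lambda^{k+1})|>2r_{k+1}$. The sign of $h$ is then fixed for the rest of the window. Altogether, at most $m+|\mathcal H|$ steps change any sign.

By the choice of $n$, there are $|X|$ consecutive steps that change no sign. Along these steps, $L(\lambda^k,\cdot)$ orders $X$ in one fixed way, including ties. If none of them started from an exact iteration, then (5) would give $|X|$ successive strict improvements in this order. This is impossible.

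*Step 3: Application of Theorem 2.1.*

The probability that $[a,a+nt)$ contains no exact iteration is at most $(1-P_0)^t$. For $t=\lceil2P_0^{-1}\log a\rceil$, this is at most $a^{-2}$. By the Borel–Cantelli lemma, almost surely the wait from iteration $a$ to the next exact iteration is $O(\log a)$.

Take iteration $0$ and the exact iterations as checkpoints, with $\delta_j=0$. Then (9) holds, and $\ell_j=O(\bar s_{k_j}\log k_j)\to0$. The $s_k$ are independent, nonnegative and uniformly bounded, and their means have infinite sum. Hence $\sum s_k=\infty$ almost surely, and Theorem 2.1(a) applies. □

Theorem 2.7 is qualitative, since $P_0$ is extremely small. The cutoff condition has the further advantage of supplying certified bounds. It can be implemented as follows.

**Step 0:** Choose $\lambda^0$ and $x^0$. Choose step lengths, checkpoints and margins as in Theorem 2.1 or Proposition 2.6. Set $k=0$.

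**Step 1:** Compute $\lambda^{k+1}$ by (4) and increase $k$ by one.

**Step 2:** If $k$ is not a checkpoint, try to improve $x^{k-1}$ by any heuristic. Keep it if no improvement is found.

**Step 3:** If $k=k_{j+1}$, work on the relaxed problem until a solution of value below $T_j$ is found or the lower bound $T_j$ is proved. In the first case, accept that solution. In the second, record the bound and keep the incumbent. Return to Step 1.

A solution of value below $T_j$ satisfies (7), because $T_j\le v_{k-1}\le L(\lambda^k,x^{k-1})$. Proving the bound $T_j$ can be as hard as full optimization, but it is required only at checkpoints.

## 3 Examples

Example 3.1 refutes Theorem 2.1 of [13]. Example 3.2 shows that negative margins cannot be allowed. Example 3.3 concerns the margins in case (b), and Example 3.4 concerns condition (10). In every example, $g(x^k)\neq0$ and the strict inequality (5) hold throughout.

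**Example 3.1 (Convergence to a non-optimal multiplier)** Let $X$ have six elements. Impose one inequality constraint, and let the pairs $(f,g)$ be

$$(-2,1),\quad(2,-1),\quad(-4,2),\quad(4,-2),\quad(-8,2),\quad(-1,0).$$

With $t=\lambda-2$, the Lagrangian values are $t,\ -t,\ 2t,\ -2t,\ 2t-4$ and $-1$. Hence $q=\min\{2t-4,-2t\}$, $\lambda^*=3$ and $q^*=-2$. The optimal primal cost is $-1$. There are no continuous variables, so the regularity condition of [13] imposes no restriction.

Take $s_0=2$ and any stepsizes satisfying (6) with $\alpha_k\ge2/3$. Examples are $s_k=2/\sqrt{k+1}$ and the formula of [13] with $M\ge3$. Choose any $t_0\in(1,2)$ that is not a finite signed sum of step lengths. This excludes only countably many values, and it ensures that $t_k=\lambda^k-2$ never vanishes.

Let $x^0$ be the exact minimizer, which has value $-2t_0$. The first step changes the sign of $t$. Thereafter choose among the first four solutions as follows:

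- After a step that changes the sign of $t$, return the solution of value $-|t_k|$.
- After any other step, return the solution of value $-2|t_k|$.

Every step points toward $t=0$. After a sign change, $|t_k|<s_{k-1}<s_k+s_{k+1}$, so another sign change occurs within two steps. In particular $|t_k|<2$, and the projection is never active.

Condition (5) always holds. After a sign change, the old solution has a positive value and the new one has a negative value. After any other step, the value improves from $-|t_k|$ to $-2|t_k|$.

Nevertheless $t_k\to0$, so $\lambda^k\to2\ne\lambda^*$. Moreover $v_k\to0$, which exceeds both $q^*$ and the optimal primal cost. The limiting surrogate value is therefore not a lower bound.

**Example 3.2 (Negative margins)** Use the same problem, with $r_k=(k+1)^{-1/2}$, $s_k=r_k+r_{k+1}$ and $t_0=1$. Always return whichever of the first two solutions has value $-|t_k|$. Then $t_k=(-1)^kr_k$, and

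$$v_{k+1}-v_k=r_k-r_{k+1}\le r_k^3/2<s_k^3.$$

Thus (9) holds with $k_j=j$ and $\delta_k=-s_k^3$, yet $\lambda^k\to2$. Even a summable relaxation of the zero-margin cutoff invalidates Theorem 2.1(a).

**Example 3.3 (Margins for continuous variables)** Minimize $y$ subject to $w=0$ over $(y,w)\in[0,Y]\times[-1,1]$. Then $q(\lambda)=-|\lambda|$. Let $\lambda^0=0$ and $k_j=j$, and let $s_k$ be nonincreasing, vanishing and non-summable. At any multiplier, each Lagrangian value in $(0,Y)$ is attained with a small $w\neq0$ of either sign. As long as $v_k\in(0,Y)$, the direction of step $k$ can therefore be chosen freely.

Suppose first that $\sum\delta_k<\infty$. Take $v_k=2^{-k}+\sum_{t\ge k}\delta_t$ and $Y>v_0$, and always step to the right. Every checkpoint is descending, and $\lambda^k\to\infty$. With $\delta_k=0$ this construction does not depend on the step lengths, so it also shows that Theorem 2.7 fails for infinite $X$.

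Suppose next that $\delta_k\le Cs_k^2$ for some $C>0$, and put $R=1/(15C)$. An *excursion* sets $v_{k+1}=v_k-2Cs_k^2$ at each step, so its checkpoints are descending. It steps to the right until $\lambda^k\ge R$ and $s_k\le R/10$. It then steps to the left until the first $k$ with $\lambda^k\le3s_k/2$. At that index, $\lambda^k>s_k/2$. Choose $v_0$ large enough for the values to stay positive during the first excursion, and take $Y>\max\{v_0,s_0\}$.

At the final index $k$ of an excursion, return instead the solution $(y,w)=(\lambda^k-s_k/2,-1)$. Its value is $v_k=-s_k/2$, so this checkpoint is still descending. Now $|\lambda^{k+1}|\le s_k/2$, and hence checkpoint $k+1$ is certifying. Since $L(\lambda^{k+1},x^k)=s_k/2$, we may take $v_{k+1}=s_k/3$ and start a new excursion.

The new excursion has total length at most $2R+3s_k<1/(6C)$. Its values therefore fall by less than $s_k/3$ and remain positive. The construction repeats forever, and $\lambda^k\ge R$ infinitely often.

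Together with Theorem 2.1(b), this gives an exact criterion. *Let $k_j=j$, $s_k=(k+1)^{-a}$ and $\delta_k=\eta(k+1)^{-b}$, where $0<a\le1$ and $b,\eta>0$. Then $d(\lambda^k)\to0$ for all problems satisfying Assumptions 2.1 and 2.2, and all iterates satisfying (7) and (9), if and only if $b\le1$ and $b<2a$.*

**Example 3.4 (Necessity of (10))** Let $X=\{-1,0,1\}^2$ and $f=0$, with equality constraints $x=0$. Then $q(\lambda)=-|\lambda_1|-|\lambda_2|$. Fix any checkpoints and any strictly decreasing sequence $s_k\to0$. Put

$$r_k=2^{-1/2}\sum_{i\ge0}(-1)^is_{k+i}>0,\qquad\lambda^0=(r_0,0).$$

Take $x_1^k=(-1)^{k+1}$. Choose $x_2^k\in\{-1,1\}$ optimally at checkpoints, and keep it fixed between them.

Since $r_k+r_{k+1}=s_k/\sqrt2$, we have $\lambda_1^k=(-1)^kr_k$. Hence (5) always holds, and every checkpoint is exact. However, $\lambda_2$ moves by exactly $\ell_j/\sqrt2$ in round $j$. Convergence therefore requires $\ell_j\to0$. If $\sum\ell_j<\infty$, a sufficiently distant starting point never approaches $\Lambda^*$.

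For such step lengths and prescribed checkpoints, condition (10) is thus necessary as well as sufficient for Theorem 2.1(a) to hold on all finite problems.

## 4 Conclusions

With the stepsizes of [13], the surrogate optimality condition does not guarantee convergence to optimal multipliers. For finite problems, convergence to a single dual optimum is restored by comparing with the recent surrogate values at occasional checkpoints. It is also restored, almost surely, by randomizing the explicit stepsize formula of [13]. If the comparison is made at every iteration, the original stepsizes give an error $O(s_k)$. For general problems with a well-posed dual, a margin is needed, and its polynomial exponents have been characterized when every iteration is a checkpoint. The constants obtained for zero margins and for randomized steps grow rapidly with the number of relaxed solutions. Whether they can be made moderate for structured integer programs remains open.
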